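\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathbb{S}_m}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the criteria for uniqueness and convex reformulation
in an inverse Robin problem with finitely many electrodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the criteria of Brojatsch and Harrach for the inverse
Robin transmission problem in the shunt electrode model. These criteria certify
that a given set of electrodes determines a piecewise constant coefficient with
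Lipschitz stability, and that the coefficient solves a convex semidefinite
program.

The proof prolongs the segment between two coefficients and compares values of
the forward map. All assertions follow from one chain of two matrix inequalities
in which no derivative occurs. As a consequence, the criteria can be replaced by
weaker ones that need only forward evaluations and give constants that are at
least as good. We also correct the number of test points in the criterion for
convex reformulation.
\end{abstract}

\section{Introduction}

We consider the detection of corrosion on a known interface inside a conducting
body. The corrosion is modelled by a Robin transmission coefficient with $n$
unknown values in an interval $[a,b]$, and the data are the current-voltage
matrix $\F(\gamma)$ of $m$ surface electrodes. Brojatsch and Harrach \cite{BH}
showed that finitely many tests on the derivative $\F'$ guarantee uniqueness and
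Lipschitz stability, and that a second set of tests guarantees recovery by convex
optimization. The aim of this note is to prove both results by one elementary
argument.

Uniqueness from finitely many measurements has been studied for the Calder\'on
problem in \cite{AS,H19}, and the Robin problem with continuum data is treated in
\cite{HM}. The finite derivative tests originate in work of Harrach \cite{H21},
who carried them over to the Loewner order and to semidefinite programming in
\cite{H22}. The proofs in \cite{H21,H22,BH} have two stages. First, a bound on
$\F'$ is transported from the test points to every point of $[a,b]^n$. Then this
bound is converted into a statement on differences of measurements, with one lemma
for stability \cite[Lemma~2]{BH} and another for convex reformulation
\cite[Lemma~1]{H22}. The recent results of Zhu, Zhong and Harrach \cite{ZZH} for
the complete electrode model also rest on a bound for the derivative on the whole
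box.

We do without this intermediate bound. The test direction at a test point $z$
points to a simple corner point $w$, and all that we keep of the test is
$\F(w)\npreceq\F(z)$. Now suppose that $\F(x)=\F(y)$ with $x\neq y$, and prolong
the segment from $y$ through $x$ by the length $a/2$ in the maximum norm, to a
point $p$. Convexity gives $\F(x)\preceq\F(p)$. For a suitable order of $x$ and
$y$, one of the pairs $(z,w)$ satisfies $x\leq w$ and $z\leq p$. Since $\F$ is
non-increasing,
\[
 \F(w)\preceq\F(x)\preceq\F(p)\preceq\F(z),
\]
which is a contradiction. Lemma~\ref{lem:key} is the quantitative form of this
argument. It replaces Lemma~2, Lemma~3 and Corollary~1 of \cite{BH}, as well as
the appeal to \cite[Theorem~1]{H22} made there.

Several ingredients are taken from earlier work. The test points, the choice of a
test by rounding an extremal coordinate, and the passage from a one-sided
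eigenvalue bound to the error estimate are due to Harrach \cite{H21,H22}. The
difference $\F(x)-\F(z)$ already occurs there, as a link between two derivatives.
Monotonicity and convexity of $\F$ are well known, see \cite{Hfem}. Comparing the
data of extreme coefficients is the principle of the monotonicity method
\cite{TR} and of the resolution guarantees in \cite{HU}. Our contribution is the
use of the points $p$ and $w$, which reduces the theorems to such a comparison.

\section{Main results}\label{sec:main}

Let $\Omega\subset\R^N$ be a bounded Lipschitz domain, and let
$\Omega_1\subset\Omega$ be a nonempty open set with Lipschitz boundary
$\Gamma\subset\Omega$ and connected complement $\Omega_2$ in $\Omega$. The
conductivity $\sigma$ is a positive constant on each of $\Omega_1$ and
$\Omega_2$. For $n,m\geq2$ we fix a measurable partition
$\Gamma_1,\ldots,\Gamma_n$ of $\Gamma$ and electrodes
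$\E_1,\ldots,\E_m\subset\partial\Omega$ of positive surface measure. A vector
$\gamma\in\R^n_+:=(0,\infty)^n$ also stands for the function with value
$\gamma_i$ on $\Gamma_i$.

Let $H$ be the closed subspace of all $v\in H^1(\Omega)$ that are constant on each
electrode, and let $Pv\in\R^m$ be the vector of these constants. In the shunt
model, the currents $I\in\R^m$ generate the potential $u\in H$ with
\begin{equation}\label{eq:weak}
 B_\gamma(u,v):=\int_\Omega\sigma\nabla u\cdot\nabla v\dd\xi
 +\int_\Gamma\gamma uv\dd s=I^TPv\qquad\text{for all }v\in H.
\end{equation}
The form $B_\gamma$ is symmetric, bounded and coercive, so $u$ exists and is
unique. The measurement operator is defined by $\F(\gamma)I:=Pu$.

We write $\leq$ for the entrywise order on $\R^n$. On the space $\Sm$ of symmetric
$m\times m$ matrices, $\preceq$ is the Loewner order, $\|\cdot\|_2$ is the
spectral norm and $\lmax$ is the largest eigenvalue. Let $e_j$ be the $j$-th unit
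vector and $e_j':=\sum_{i\neq j}e_i$. Given $0<a<b$ and $C\geq1$, set
\begin{equation}\label{eq:grid}
 h:=\frac{a}{4C},\qquad K:=\Bigl\lceil\frac{b-a}{h}\Bigr\rceil+1\geq2.
\end{equation}
For $j\in\{1,\ldots,n\}$ and $k\in\{2,\ldots,K\}$ define
\[
 z_{j,k}:=\frac a2e_j'+(a+kh)e_j,\qquad
 d_j:=\frac{2b-a}{a}\,Ce_j'-\frac12e_j,\qquad
 \lambda:=\min_{j,k}\lmax\bigl(\F'(z_{j,k})d_j\bigr).
\]
The criterion of \cite{BH} is that $\F'(z_{j,k})d_j\npreceq0$ for all $j$ and $k$,
that is, $\lambda>0$. The following are Theorems~1 and~2 of that paper.

\begin{thm}\label{thm:unique}
Let $C=1$, so that $K=\lceil 4b/a\rceil-3$, and assume that $\lambda>0$.
\begin{itemize}
\item[(a)] For all $\gamma\in[a,b]^n$ and $d\in\R^n$,
\[ \|\F'(\gamma)d\|_2\geq\lambda\|d\|_\infty. \]
In particular, $\F'(\gamma)$ is injective.
\item[(b)] For all $x,y\in[a,b]^n$,
\[ \|\F(x)-\F(y)\|_2\geq\lambda\|x-y\|_\infty. \]
In particular, $\F(\hat\gamma)$ determines $\hat\gamma$ uniquely in $[a,b]^n$.
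\end{itemize}
\end{thm}

\begin{thm}\label{thm:convex}
Let $C=n-1$, so that $K=\lceil 4(n-1)b/a\rceil-4n+5$, and assume that
$\lambda>0$. Then the conclusions of Theorem~\ref{thm:unique} hold with this
$\lambda$. Moreover, let $\hat\gamma\in[a,b]^n$ and $\hat Y:=\F(\hat\gamma)$.
\begin{itemize}
\item[(a)] The problem
\[
 \text{minimize }\sum_{i=1}^n\gamma_i\quad\text{subject to}\quad
 \gamma\in[a,b]^n,\ \F(\gamma)\preceq\hat Y
\]
is convex, and its only minimizer is $\hat\gamma$.
\item[(b)] If $\delta>0$, $Y^\delta\in\Sm$ and
$\|\hat Y-Y^\delta\|_2\leq\delta$, then
\begin{equation}\label{eq:sdp}
 \text{minimize }\sum_{i=1}^n\gamma_i\quad\text{subject to}\quad
 \gamma\in[a,b]^n,\ \F(\gamma)\preceq Y^\delta+\delta\,\Id
\end{equation}
is convex and has a minimizer. Each minimizer $\gamma^\delta$ satisfies
\[ \|\hat\gamma-\gamma^\delta\|_\infty\leq\frac{2\delta(n-1)}{\lambda}. \]
\end{itemize}
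\end{thm}

\begin{remark}
We depart from the wording of \cite{BH} in two places. Section~\ref{sec:examples}
shows that both changes are necessary, already for the shunt model.

First, for $C=n-1$ the formula for $K$ in \cite{BH} and \cite{H22} has $-4n-3$ in
place of $-4n+5$. This is an arithmetic slip. The proofs in both papers require
$a+Kh\geq b+h$, and \eqref{eq:grid} is the least such $K$. Second,
\cite[Theorem~1(b)]{BH} calls the map $\F\colon\R^n_+\to\Sm$ injective. As the
rest of that statement and its proof indicate, this means injective on $[a,b]^n$.
\end{remark}

All that we need from the differential equation is the following standard fact.

\begin{lemma}\label{lem:forward}
The map $\F\colon\R^n_+\to\Sm$ is smooth, non-increasing and convex. The last two
properties mean that $x\leq y$ implies $\F(x)\succeq\F(y)$, and that
\[
 \F\bigl(\theta x+(1-\theta)y\bigr)\preceq\theta\F(x)+(1-\theta)\F(y)
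 \qquad\text{for all }x,y\in\R^n_+,\ \theta\in[0,1].
\]
\end{lemma}

\begin{proof}
The self-adjoint invertible operator $A_\gamma$ on $H$ that represents $B_\gamma$
is affine in $\gamma$. Hence $\F(\gamma)=PA_\gamma^{-1}P^*$ is symmetric and
smooth. Expanding $B_\gamma(v-u,v-u)\geq0$ with \eqref{eq:weak} gives the
Dirichlet principle
\begin{equation}\label{eq:dirichlet}
 I^T\F(\gamma)I=\max_{v\in H}\bigl(2I^TPv-B_\gamma(v,v)\bigr).
\end{equation}
This is a maximum of non-increasing affine functions of $\gamma$, so it is
non-increasing and convex.
\end{proof}

\subsection{A lower bound by prolonging segments}

A step of size $2h$ from $z_{j,k}$ along $d_j$ ends at
\[
 w_{j,k}:=z_{j,k}+2h\,d_j=b\,e_j'+\bigl(a+(k-1)h\bigr)e_j.
\]
A convex function lies above its tangents, so
$\F(w_{j,k})-\F(z_{j,k})\succeq2h\,\F'(z_{j,k})d_j$. Therefore
\begin{equation}\label{eq:mu}
 \mu:=\min_{j,k}\lmax\Bigl(\frac{\F(w_{j,k})-\F(z_{j,k})}{2h}\Bigr)\geq\lambda.
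\end{equation}

\begin{lemma}\label{lem:key}
Let $x\in[a,b]^n$, $y\in\R^n_+$ and $t:=\max_j(x_j-y_j)$. If
$0<\|x-y\|_\infty\leq Ct$, then
\[ \lmax\bigl(\F(y)-\F(x)\bigr)\geq\mu t. \]
\end{lemma}

\begin{proof}
Choose $j$ with $x_j-y_j=t$. By \eqref{eq:grid} there is a $k\in\{2,\ldots,K\}$
with
\[ a+(k-2)h\leq x_j\leq a+(k-1)h, \]
and then $x\leq w_{j,k}$. Prolong the segment from $y$ through $x$ to
\[ p:=x+\frac{2h}{t}(x-y). \]
We have $p_j=x_j+2h\geq a+kh$, and $p_i\geq a-2hC=a/2$ for all $i$. Thus
$p\geq z_{j,k}$, and in particular $p\in\R^n_+$. Convexity at
$x=(2hy+tp)/(2h+t)$, followed by monotonicity, gives
\begin{equation}\label{eq:chain}
 \frac{\F(y)-\F(x)}{t}\succeq\frac{\F(x)-\F(p)}{2h}
 \succeq\frac{\F(w_{j,k})-\F(z_{j,k})}{2h}.
\end{equation}
Now take largest eigenvalues.
\end{proof}

\subsection{Uniqueness, stability and convex reformulation}

By \eqref{eq:mu} it suffices to assume $\mu>0$ and to prove both theorems with
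$\mu$ in place of $\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The argument applies to every $C\geq1$. For (b), let $x\neq y$ and exchange the
two points if necessary, so that $t=\|x-y\|_\infty$. Lemma~\ref{lem:key} then
gives the assertion.

For (a), let $d\neq0$ and choose its sign so that $\max_j(-d_j)=\|d\|_\infty$.
Apply Lemma~\ref{lem:key} to $x=\gamma$ and $y=\gamma+\tau d$ with small $\tau>0$,
divide by $\tau$, and let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The first assertion has just been shown. We prove (b) for all $\delta\geq0$, which
includes (a). The admissible set of \eqref{eq:sdp} contains $x:=\hat\gamma$, and
it is compact and convex by Lemma~\ref{lem:forward}. Hence a minimizer exists.

Let $y\neq x$ be a minimizer and $t:=\max_j(x_j-y_j)$. From
$\sum_iy_i\leq\sum_ix_i$ we obtain $t>0$ and
\[
 -t\leq y_i-x_i\leq\sum_{l\neq i}(x_l-y_l)\leq(n-1)t\qquad\text{for all }i.
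\]
Thus $\|x-y\|_\infty\leq(n-1)t$, and Lemma~\ref{lem:key} applies. Since
$\F(y)-\F(x)\preceq Y^\delta-\hat Y+\delta\,\Id\preceq2\delta\,\Id$, it gives
$\mu t\leq2\delta$. Hence $\|x-y\|_\infty\leq2\delta(n-1)/\mu$.
\end{proof}

This completes both proofs. Derivatives entered only in \eqref{eq:mu} and in
Theorem~\ref{thm:unique}(a), that is, where the statements themselves contain
them. Since convex maps on $\R^n_+$ are continuous, we have also proved the
following.

\begin{thm}\label{thm:general}
Theorems~\ref{thm:unique} and~\ref{thm:convex} hold for every convex
non-increasing map $\F\colon\R^n_+\to\Sm$, with $\mu$ in place of $\lambda$ in the
hypotheses and in the conclusions. Here Theorem~\ref{thm:unique}(a) refers to
those $\gamma$ at which $\F$ is differentiable.
\end{thm}

\section{Examples}\label{sec:examples}

This section is not needed for the proofs. It compares the two criteria and
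justifies the remark in Section~\ref{sec:main}. Throughout we take $n=m=2$, $a=1$,
$b=3$ and $C=1$. Then $h=1/4$, $K=9$, and
\[
 z_{1,k}=\Bigl(\frac{k+4}{4},\frac12\Bigr),\qquad
 w_{1,k}=\Bigl(\frac{k+3}{4},3\Bigr),\qquad
 d_1=\Bigl(-\frac12,5\Bigr).
\]
All examples are symmetric in the two indices, so it is enough to consider $j=1$.

\subsection{Comparison of the two criteria}

\begin{exmp}
For convex non-increasing maps, $\mu>0$ is strictly weaker than $\lambda>0$. Take
\[
 \F(x)=\diag\Bigl(\frac1{x_1}+\frac1{100x_2},\ \frac1{100x_1}+\frac1{x_2}\Bigr).
\]
The eigenvalues of $\F'(z_{1,9})d_1$ are $\frac8{169}-\frac15$ and
$\frac8{16900}-20$, so $\lambda<0$. The first diagonal entry of
$\F(w_{1,k})-\F(z_{1,k})$ is
$\frac4{(k+3)(k+4)}-\frac1{60}\geq\frac1{39}-\frac1{60}$, so $\mu>0$.
\end{exmp}

\subsection{A shunt model with two thin gaps}

For $0<\varepsilon<1$ let $L:=2-\varepsilon^2$ and
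\[
 \Omega=(-2,2)\times(-1,2),\qquad\Omega_1=(-L,L)\times(0,1),\qquad
 \sigma\equiv\varepsilon.
\]
The electrodes $\E_1$ and $\E_2$ are the left and the right side of $\Omega$. Let
$\Gamma_1$ consist of the left side of $\Omega_1$ and the right halves of its two
horizontal sides, and let $\Gamma_2:=\Gamma\setminus\Gamma_1$. We claim that the
measurement operators $\F_\varepsilon$ satisfy
\begin{equation}\label{eq:limit}
 \F_\varepsilon(\gamma)\to\F_0(\gamma):=\diag(1/\gamma_1,1/\gamma_2),\qquad
 \F_\varepsilon'(\gamma)\to\F_0'(\gamma)\qquad(\varepsilon\to0)
\end{equation}
for every $\gamma\in\R^2_+$.

Let $v\in H$ and $U=Pv$. For almost every $\xi_2\in(0,1)$, integration across the
left gap and the Cauchy--Schwarz inequality give
\[
 U_1^2\leq\Bigl(\frac1{\gamma_1}+\varepsilon\Bigr)
 \Bigl(\gamma_1v(-L,\xi_2)^2+\varepsilon\int_{-2}^{-L}(\partial_1v)^2\dd\xi_1\Bigr).
\]
Treating the right gap in the same way and integrating over $\xi_2$, we find
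$B_\gamma(v,v)\geq\sum_iU_i^2/(\gamma_i^{-1}+\varepsilon)$. By
\eqref{eq:dirichlet}, $\F_\varepsilon(\gamma)\preceq\F_0(\gamma)+\varepsilon\,\Id$.
Conversely, inserting
\[
 v=\frac{I_1}{\gamma_1}\varphi(2+\xi_1)+\frac{I_2}{\gamma_2}\varphi(2-\xi_1),
 \qquad\varphi(s):=\max\{1-s/\sqrt\varepsilon,\,0\},
\]
into \eqref{eq:dirichlet} gives
$I^T\F_\varepsilon(\gamma)I\geq I^T\F_0(\gamma)I-O(\sqrt\varepsilon)$. This proves
the first limit. By convexity, $\F_\varepsilon'(\gamma)d$ lies between the backward
and the forward difference quotient of $\F_\varepsilon$ with step $\tau$ in the
direction $d$. Letting $\varepsilon\to0$ and then $\tau\to0$ proves the second
limit.

In particular,
\begin{equation}\label{eq:tests}
 \lmax\bigl(\F_\varepsilon'(z_{j,k})d_j\bigr)\to\frac{8}{(k+4)^2}>0,
\end{equation}
so that $\F_\varepsilon$ passes all tests when $\varepsilon$ is small.

\begin{exmp}
Theorem~\ref{thm:convex}(b) is false with the value of $K$ printed in \cite{BH}.
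That value is $\max(12-8-3,2)=2$ here, and it gives $\lambda\to2/9$ by
\eqref{eq:tests}. Take $\hat\gamma=(3,3)$, $\delta=1/10$ and
$Y^\delta=\hat Y+\delta\,\Id$. Since $\frac12-\frac13<2\delta$, the point $(2,2)$
is admissible in \eqref{eq:sdp} for small $\varepsilon$. Every minimizer therefore
has a coordinate that is at most $2$, so $\|\hat\gamma-\gamma^\delta\|_\infty\geq1$.
The asserted bound $2\delta/\lambda$, however, tends to $9/10$.
\end{exmp}

\begin{exmp}
The criterion does not imply injectivity on all of $\R^n_+$. Let $\gamma=(1,2)$
and
\[ g(\tau):=\F_\varepsilon(\tau\gamma)_{11}-\F_\varepsilon(\tau\gamma)_{22}. \]
By \eqref{eq:limit} and \eqref{eq:tests} we can fix $\varepsilon$ such that
$\lambda>0$ and $g(1)>0$. Note that $g(\tau)$ is the sum of the two electrode
values of the potential $u_\tau$ for the coefficient $\tau\gamma$ and the currents
$I=(1,-1)^T$. Put
\[
 u_0:=\frac{c-\xi_1}{3\varepsilon},\qquad
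 c:=\frac{\int_\Gamma\gamma\xi_1\dd s}{\int_\Gamma\gamma\dd s}.
\]
We have $c<0$, because
$\int_{\Gamma_1}\xi_1\dd s=-\int_{\Gamma_2}\xi_1\dd s=L^2-L>0$. Since
$\int_\Omega\sigma\nabla u_0\cdot\nabla v\dd\xi=I^TPv$, the difference
$r:=u_\tau-u_0$ satisfies
\[
 B_{\tau\gamma}(r,v)=-\tau\int_\Gamma\gamma u_0v\dd s\qquad\text{for all }v\in H.
\]
The choice $v=1$ gives $\int_\Gamma\gamma r\dd s=0$. The choice $v=r$, together
with the Poincar\'e and trace inequalities, then gives
$\|r\|_{H^1(\Omega)}=O(\tau)$. Hence $g(\tau)\to2c/(3\varepsilon)<0$ as $\tau\to0$,
and $g$ vanishes at some $\tau\in(0,1)$. By the reflection $\xi_1\mapsto-\xi_1$,
exchanging the two coefficients only exchanges the two diagonal entries of
$\F_\varepsilon$. Thus $\F_\varepsilon(\tau,2\tau)=\F_\varepsilon(2\tau,\tau)$ for
this $\tau$.
\end{exmp}

\section{Conclusion}

Uniqueness, Lipschitz stability, convex reformulation and the error estimate for
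noisy data all follow from the two inequalities in \eqref{eq:chain}. Convexity
turns a difference of any size into a difference at the fixed scale of the grid,
and monotonicity bounds the latter by one of finitely many test matrices. To
certify a set of electrodes it is therefore enough to check that
$\F(w_{j,k})\npreceq\F(z_{j,k})$ for all $j$ and $k$. Every configuration that
passes the derivative tests also passes these, with a stability constant that is
at least as good. We have not studied how many electrodes this saves in practice.

\end{document}
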